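\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cas}{\smallskip\noindent$\bullet$\hskip 8pt}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\rel}[1]{\lvert#1\rvert_\pi}

\begin{document}

\title{Universal bound on forgetting in synapses made of independent finite-state molecules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A synapse with hidden states can be given arbitrarily long relaxation times by slowing down its transitions. We show that the information it retains about its input nevertheless obeys a bound which involves only the number of states. Consider any Markov chain with $M$ states, in a stationary state under a white-noise input. Let $I(t)$ be the information its state carries about all signals older than $t$, for an observer who knows the latest $t$ signals. We prove that $\sum_tI(t)\le C^M$, where $C$ is an absolute constant. Neither the resulting $1/t$ decay nor the exponential form of the dependence on $M$ can be improved. We then consider synapses made of $n$ such chains, or molecules, which share their input, do not interact, and are read out in an arbitrary way. At fixed $M$, sustaining a power law with exponent $1/2<\theta<1$ and small fixed amplitude up to time $T$ takes of order $T^{2-2\theta}$ molecules, and the best memory lifetime of $N$ synapses is of order $\min(N,\sqrt{Nn})$. With $N^{o(1)}$ molecules per synapse and $M=o(\ln N)$, the lifetime is at most $N^{1/2+o(1)}$. In contrast, $O(\ln^2N)$ molecules with $O(\ln N)$ states suffice for a lifetime proportional to $N$.
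\end{abstract}

\section{Introduction}
\label{intro}

Memories fade slowly, often as a power of their age~\cite{we}, although the synapses which hold them are rewritten all the time. Amit and Fusi~\cite{af} showed that a simple synaptic switch cannot account for this. If it is fast, it forgets almost at once, and if it is slow, it learns very little. The cascade model of Fusi, Drew and Abbott~\cite{fda} eases the difficulty by means of hidden states with widely separated transition probabilities. Mehta and Luck~\cite{ml} analysed two architectures of this kind, and found the same forgetting exponent $\theta=1+\xi_{\rm d}/\xi_{\rm s}$ in both. This exponent exceeds unity for all values of their dynamical and static lengths $\xi_{\rm d}$ and $\xi_{\rm s}$.

Later work asked what the best possible synapse can do. Lahiri and Ganguli~\cite{lg} bounded the area under the mean response of any binary synapse with $M$ states. Their bound limits the memory lifetime of $N$ synapses to $O(M\sqrt N)$. Benna and Fusi~\cite{bf} obtained a decay in $t^{-1/2}$, and a lifetime almost linear in $N$, using $O(\ln N)$ coupled variables with $O(\sqrt{\ln N})$ levels each. They attributed this gain to the interactions between the variables. Most recently, Wang, Brunswic and Sengupta~\cite{wbs} bounded the sum over ages of the squared excess recall of any $M$-state memory by $\frac12\ln M$, and reached the square-root decay with logarithmically many bits. These general bounds only count states. They therefore cannot decide whether interactions are needed, since $n$ components have exponentially many joint states whether they interact or not.

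Our starting point is another part of the work of Mehta and Luck. They treated the synapse as a signal processing unit, and followed its occupation probabilities along \emph{one} realisation of the input. These probabilities describe a large population of independent copies which all receive the same signals. A synapse built from non-interacting molecules is such a population, and so is the compound device of~\cite{bl}. The mean response of each molecule says little about what the population can do, because the readout may learn the recent signals from some molecules and use them to decode the others.

We are thus led to ask how much one molecule remembers when the recent signals are known. Let $I(t)$ be the information carried by its state about all signals older than $t$, given the latest $t$ signals. Our main result is that every Markov molecule with $M$ states, in a stationary state under white noise, obeys
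\begin{equation}
\sum_{t\ge0}I(t)\le C^M,
\label{main}
\end{equation}
where $C$ is an absolute constant. No assumption is made on the architecture, the transition probabilities or the mixing time. Counting states gives only $I(t)\le\ln M$, and the usual contraction estimates for products of stochastic matrices degenerate as the transitions become slow. A bound free of mixing assumptions is known for predicting the next output of a hidden Markov model from a finite window~\cite{sklv}. That argument controls the decrements of $I(t)$, whereas~\eqref{main} controls its sum.

The bound~\eqref{main} is additive over independent molecules. At fixed $M$, it yields the order of the number of molecules needed for power-law forgetting with $1/2<\theta<1$, and the order of the best memory lifetime. It also shows that interactions are indispensable in the regime of Benna and Fusi. If variables with $O(\sqrt{\ln N})$ levels do not interact, a lifetime $N^{1-o(1)}$ requires $N^{1-o(1)}$ of them per synapse, instead of $O(\ln N)$. This obstruction ends when $M$ is a large enough multiple of $\ln N$, as the common input can then synchronise the molecules.

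The models are defined in Section~\ref{models}, and Section~\ref{formalism} presents our two tools. Section~\ref{fluct} bounds the fluctuations of a molecule in its default state. Section~\ref{forget} proves~\eqref{main}, shows that its form is optimal, and extends it to coloured signals. Compound synapses are treated in Section~\ref{compound}, and Section~\ref{discussion} contains a discussion. Appendix~A proves a moment inequality for random products of contractions, and Appendix~B constructs molecules which count without interacting.

\section{The models}
\label{models}

Time is discrete. The input signals $\eps_t$ ($t\in\mathbb Z$) are independent and identically distributed on a finite alphabet with at least two letters. Letter $a$ has probability $\nu_a\ge\rho>0$, so that $\rho\le\frac12$. The main case is \emph{white noise}, where $\eps_t=+1$ (potentiation) and $\eps_t=-1$ (depression) are equally likely.

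The letter $C$ denotes a constant which depends only on $\rho$ and may change from line to line. It is an absolute constant for white noise. Powers of $M$ are absorbed into $C^M$.

\cas
\emph{A molecule} is a family of stochastic $M\times M$ matrices $Q_a$. At time $t$ it moves from $X_{t-1}=x$ to $X_t=y$ with probability $Q_{\eps_t}(x,y)$. Its \emph{default state} is a probability vector $\pi$ such that
\begin{equation}
\pi P=\pi,\qquad P=\sum_a\nu_aQ_a.
\end{equation}
If there are several, any one may be chosen. States with $\pi(x)=0$ are never visited, and we discard them. We always consider the stationary process $(X_t,\eps_t)$, in which $\eps_t$ is independent of everything that precedes it.

Any finite synapse is a molecule in this sense, and so is any finite cluster of interacting components. Examples are Models~I and~II of~\cite{ml} with finitely many levels. The simplest example is the \emph{switch} of rate $\beta$. Its state is $\pm1$, and at each step it copies the white-noise signal with probability $\beta$.

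\cas
\emph{A compound synapse} consists of $n$ molecules, possibly all different, with at most $M$ states each. They receive the same input and are independent given that input. This is the state reached by starting them independently, from their default states, in the remote past. The \emph{efficacy} $w$ of the synapse is an arbitrary non-constant real function of the joint state $\mathbf X_t$ of the molecules. It need not be linear, monotonic or bounded.

\section{Formalism}
\label{formalism}

Measures on the states of a molecule are row vectors, and functions are column vectors. We write $\|Y\|_k=(\E|Y|^k)^{1/k}$ for a random variable $Y$, and
\begin{equation}
W_t=Q_{\eps_1}\cdots Q_{\eps_t},
\end{equation}
with $W_0$ the identity. The following quantities will be used throughout.

\cas
\emph{Occupation probabilities for a given input:}
\begin{equation}
p_t(x)=\Prob(X_t=x\mid\eps_{\le t}),\qquad p=p_0.
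\end{equation}
For $t\ge0$ we have $p_t=pW_t$, where $p$ and $W_t$ are independent. An observer who knows only $\eps_1,\dots,\eps_t$ assigns the law $\pi W_t$ to $X_t$.

\cas
\emph{Information curve:}
\begin{equation}
I(t)=I(X_t;\eps_{\le0}\mid\eps_1,\dots,\eps_t)=\E\,\KL(pW_t\,\|\,\pi W_t).
\label{info}
\end{equation}
Here $\KL$ is the relative entropy, with natural logarithms. It cannot increase under a stochastic matrix, so $I(t)$ is non-increasing.

\cas
\emph{Relative size} of a row vector:
\begin{equation}
\rel v=\max_x\frac{|v(x)|}{\pi(x)}.
\end{equation}

\cas
\emph{Backward process} started from a function $g$:
\begin{equation}
g_0=g,\qquad g_t=Q_{\eps_{1-t}}\,g_{t-1},\qquad m_t=\pi g_t.
\label{back}
\end{equation}
This is a Markov process, and $g_t$ has the law of $W_tg$ for each $t$. Moreover $m_t=\E[g(X_0)\mid\eps_{1-t},\dots,\eps_0]$ is a bounded martingale which converges to $pg$. Its increments are
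\begin{equation}
m_{t+1}-m_t=v_{\eps_{-t}}\,g_t,\qquad v_a=\pi(Q_a-P).
\label{incr}
\end{equation}
The vector $v_a$ is the trace left on the default state by a single signal $a$.

\medskip
Our first tool bounds the total distance travelled by this martingale.

\begin{lemma}
\label{variation}
For every molecule with $M$ states and every function $g$,
\[
\sum_{t\ge0}\E|m_{t+1}-m_t|\le2^{M+1}\,\pi|g|.
\]
\end{lemma}

The proof uses the evolving sets of Morris and Peres~\cite{mp}. The statement is related to the weight lemma for regular branching programs~\cite{brry}. For deterministic automata, the $\pi$-masses of preimages were used by Friedman~\cite{fr}.

\begin{proof}
By linearity and the triangle inequality, we may take $g=\one_{S_0}$, where $S_0$ is a single state. Let $U_t$ be independent uniform variables on $(0,1]$, and set
\[
S_t=\{y:\ (Q_{\eps_{1-t}}\one_{S_{t-1}})(y)\ge U_t\},\qquad\mu_t=\pi(S_t).
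\]
By induction, the mean of $\one_{S_t}$ given the input is $g_t$. Hence $\E|m_{t+1}-m_t|\le\E|\mu_{t+1}-\mu_t|$.

Since $\pi P=\pi$, the process $\mu_t$ is a martingale. It takes its values in a fixed set of at most $2^M$ numbers. If $c$ is one of them, $|\mu_t-c|$ is a submartingale, and its increment equals $|\mu_{t+1}-\mu_t|$ whenever $\mu_t=c$. Therefore
\[
\sum_{t<T}\E\bigl[|\mu_{t+1}-\mu_t|\,;\ \mu_t=c\bigr]
\le\E|\mu_T-c|-|\mu_0-c|\le\E|\mu_T-\mu_0|\le2\mu_0.
\]
It remains to sum over $c$.
\end{proof}

Lemma~\ref{variation} does not imply~\eqref{main}. It would allow $m_t$ to stay still for a very long time and then make one large jump. Such rare events are controlled by our second tool, which is proved in Appendix~A.

\begin{lemma}
\label{moment}
Let $A_a$ be linear maps of a real vector space of dimension at most $M$, all of operator norm at most $1$ for some common norm. Let $\mathcal N$ be a seminorm such that
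\begin{equation}
\sum_a\nu_a\,\mathcal N(A_az)\le\mathcal N(z)\quad\hbox{for all }z.
\label{super}
\end{equation}
Set $z_0=z$ and $z_t=A_{\eps_t}z_{t-1}$. Then
\[
\Bigl\|\sup_{t\ge0}\mathcal N(z_t)\Bigr\|_4\le C^M\mathcal N(z).
\]
\end{lemma}

The constant does not depend on how the norm and the seminorm compare with each other. This is why the transition probabilities drop out of all our bounds.

\section{Fluctuations in the default state}
\label{fluct}

Under a given input, the occupation probabilities fluctuate around $\pi$. For the switch, the polarisation $p_t(+)-p_t(-)$ equals $\sum_{k\ge0}\beta(1-\beta)^k\eps_{t-k}$, and its variance is $\beta/(2-\beta)$~\cite{ml}. Its fluctuations are thus small whenever they are slow. The same holds for every molecule.

\begin{theorem}
\label{thfluct}
Every molecule with $M$ states has the following properties in its default state.

(a) For every state $x$, however rare, $\|p(x)\|_4\le C^M\pi(x)$.

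(b) For every function $g$ and every finitely supported real sequence $c_s$,
\[
\var\Bigl(\sum_sc_s\,p_sg\Bigr)\le C^M(\pi|g|)^2\sum_sc_s^2.
\]
\end{theorem}

Part~(b) says that the power spectrum of the polarisation is bounded by $C^M$ at all frequencies.

\begin{proof}
The maps $g\mapsto Q_ag$ contract the supremum norm. The seminorm $\mathcal N(g)=\pi|g|$ obeys~\eqref{super}, because $\sum_a\nu_a\,\pi|Q_ag|\le\pi P|g|=\pi|g|$. For $g=\one_x$, Lemma~\ref{moment} gives
\begin{equation}
\Bigl\|\sup_tm_t\Bigr\|_4\le C^M\pi(x),
\label{supm}
\end{equation}
and (a) follows.

For (b), note that $\E[p_sg\mid\eps_{\le s-t}]=p_{s-t}P^tg$. This tends to $\pi g$ in mean square as $t\to\infty$, since the input has a trivial tail. Hence
\[
p_sg-\pi g=\sum_{t\ge0}\xi_{s,t},\qquad
\xi_{s,t}=p_{s-t-1}(Q_{\eps_{s-t}}-P)P^tg.
\]
At fixed $t$, the $\xi_{s,t}$ are martingale differences in $s$ with a common law. It therefore suffices to show that $\sum_t\|\xi_{0,t}\|_2\le C^M\pi|g|$. Put $Y_{x,t}=((Q_{\eps_1}-P)P^tg)(x)$. Independence and part~(a) give
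\[
\|\xi_{0,t}\|_2\le C^M\sum_x\pi(x)\|Y_{x,t}\|_2
\le C^M\rho^{-1/2}\sum_x\pi(x)\,\E|Y_{x,t}|.
\]
For each $x$, consider the molecule whose matrices have row $x$ taken from $Q_a$ and all other rows taken from $P$. It has the same $P$ and $\pi$. The mean of its increment~\eqref{incr} given $\eps_{-t}$ has the law of $\pi(x)Y_{x,t}$. Lemma~\ref{variation} then yields $\sum_t\pi(x)\E|Y_{x,t}|\le2^{M+1}\pi|g|$, as required.
\end{proof}

We record one more consequence of~\eqref{supm}. The entries of $W_t$ are non-negative, so $\rel{vW_t}\le\rel v\,\rel{\pi W_t}$. Hence there is a number $B$, with $1\le B\le C^M$, such that
\begin{equation}
\bigl\|\,\rel{vW_t}\bigr\|_4\le B\,\rel v\quad\hbox{for all $v$ and all }t\ge0.
\label{stable}
\end{equation}

\section{Response to past signals: universal forgetting}
\label{forget}

\begin{theorem}
\label{thmain}
Every molecule with $M$ states, driven by independent signals whose letters have probabilities at least $\rho$, obeys in its default state
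\begin{equation}
\sum_{t\ge0}I(t)\le C^M,\qquad\hbox{and hence}\qquad I(t)\le\frac{C^M}{t+1}.
\label{law}
\end{equation}
The constant $C$ depends only on $\rho$.
\end{theorem}

The second inequality follows from the first because $I(t)$ is non-increasing. We prove the first in two steps, dealing with one signal and then with the whole past.

\subsection{Single signal}

The next lemma turns a bound on the mean size of a trace into a bound on its mean square, with an extra factor of $t$.

\begin{lemma}
\label{square}
For every row vector $v$,
\[
\sum_{t\ge0}(t+1)\,\E\rel{vW_t}^2\le C^M\Bigl(\sum_{t\ge0}\E\rel{vW_t}\Bigr)^2.
\]
\end{lemma}

\begin{proof}
Write $\Sigma=\sum_t\E\rel{vW_t}$, which we may assume finite, and $h(t)=\|\,\rel{vW_t}\|_2$. Fix an integer $T\ge1$, set $\lambda=2^{-1/T}$, and define a seminorm on row vectors by
\[
\mathcal N_T(u)=\frac1T\sum_{t\ge T}\lambda^t\,\E\rel{uW_t}.
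\]
The maps $u\mapsto\lambda uQ_a$ contract the $\ell^1$ norm. They obey~\eqref{super}, since averaging over $a$ just removes the first term of the sum. Lemma~\ref{moment} and $\lambda^{2T}=\frac14$ give
\begin{equation}
\|\mathcal N_T(vW_{2T})\|_2\le C^M\mathcal N_T(v).
\label{nt}
\end{equation}

For $T\le t<2T$, splitting the product at time $t$ and using~\eqref{stable} gives $\E\rel{uW_{2T}}\le B\,\E\rel{uW_t}$. Averaging over these $t$, we find $\E\rel{uW_{2T}}\le4B\,\mathcal N_T(u)$. We combine this with~\eqref{stable} through the inequality $\E Y^2\le(\E Y)^{2/3}(\E Y^4)^{1/3}$, valid for $Y\ge0$:
\[
\E\rel{uW_{2T}}^2\le\bigl(4B\,\mathcal N_T(u)\bigr)^{2/3}\bigl(B\rel u\bigr)^{4/3}.
\]
Now take for $u$ an independent copy of $vW_{2T}$, and average over it. H\"older's inequality and~\eqref{nt} yield
\begin{equation}
h(4T)\le\bigl(C^M\mathcal N_T(v)\bigr)^{1/3}h(2T)^{2/3}
\le\tfrac14h(2T)+16\,C^M\mathcal N_T(v).
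\label{rec}
\end{equation}

Set $y_j=2^jh(2^j)$. With $T=2^j$, inequality~\eqref{rec} becomes
\[
y_{j+2}\le\tfrac12y_{j+1}+C^M2^j\mathcal N_{2^j}(v)\qquad(j\ge0).
\]
The last terms are summable:
\[
\sum_{j\ge0}2^j\mathcal N_{2^j}(v)
=\sum_{t\ge1}\E\rel{vW_t}\sum_{j:\,2^j\le t}2^{-t/2^j}\le\Sigma.
\]
Also $y_0,y_1\le2B\rel v\le2B\Sigma$. Thus $\sum_jy_j\le C^M\Sigma$. Finally, \eqref{stable} gives $h(t)\le Bh(2^j)$ for $2^j\le t<2^{j+1}$, so that
\[
\sum_{t\ge0}(t+1)h(t)^2\le\Sigma^2+2B^2\sum_jy_j^2\le C^M\Sigma^2.\qedhere
\]
\end{proof}

We apply this to the traces $v_a$. By~\eqref{incr} and Lemma~\ref{variation} with $g=\one_x$,
\[
\sum_a\nu_a\sum_{t\ge0}\E|(v_aW_t)(x)|\le2^{M+1}\pi(x).
\]
Dividing by $\pi(x)$ and summing over $x$, we get $\sum_t\E\rel{v_aW_t}\le M2^{M+1}/\rho$. Lemma~\ref{square} then gives, for each letter $a$,
\begin{equation}
\sum_{t\ge0}(t+1)\,\E\rel{v_aW_t}^2\le C^M.
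\label{single}
\end{equation}

\subsection{The whole past}

Let $V(g)=\var(pg)$. Since $m_t$ is a martingale which converges to $pg$, we have $V(g)=\sum_{s\ge0}\E(m_{s+1}-m_s)^2$. By the Markov property of the backward process, $\E V(g_t)$ is the same sum restricted to $s\ge t$. For $g\ge0$ we have $|v_aW_tg|\le\rel{v_aW_t}\,\pi g$. Hence~\eqref{incr} and~\eqref{single} give
\begin{equation}
\sum_{t\ge0}\E V(g_t)=\sum_{t\ge0}(t+1)\,\E(m_{t+1}-m_t)^2\le\Gamma\,(\pi g)^2
\quad\hbox{for all }g\ge0,
\label{homog}
\end{equation}
where $\Gamma\le C^M$ does not depend on $g$.

Relative entropy is at most the $\chi^2$ divergence. As $p$ is independent of $W_t$ and has mean $\pi$, definition~\eqref{info} gives
\begin{equation}
I(t)\le\sum_x\E\,\frac{\bigl((p-\pi)W_t\one_x\bigr)^2}{\pi W_t\one_x}
=\sum_x\E\,\frac{V(W_t\one_x)}{\pi W_t\one_x}.
\label{chi}
\end{equation}
A denominator vanishes only if $W_t\one_x=0$, and the term is then taken to be zero.

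The denominators may be small, and we handle them by restarting the backward process. Take $g=\one_x$, and let $\tau_j$ be the first time at which $m_t\le2^{-j}m_0$, so that $\tau_0=0$. If $m_t>0$, let $j\ge0$ be the least integer such that $m_t>2^{-j-1}m_0$. Then $t\ge\tau_j$. Consequently
\[
\sum_{t\ge0}\frac{V(g_t)}{m_t}\le\sum_{j\ge0}\frac{2^{j+1}}{m_0}\sum_{t\ge\tau_j}V(g_t).
\]
By the strong Markov property and~\eqref{homog}, the inner sum has mean at most $\Gamma\,4^{-j}m_0^2$. The left-hand side therefore has mean at most $4\Gamma m_0=4\Gamma\pi(x)$. Summing over $x$ and using~\eqref{chi}, we obtain $\sum_tI(t)\le4\Gamma$. This proves Theorem~\ref{thmain}.\qed

\subsection{Sharpness}
\label{sharp}

Two examples under white noise show that the form of~\eqref{law} is optimal.

\cas
\emph{Dependence on $t$.} For the switch, Pinsker's inequality gives
\[
I(t)\ge\frac12(1-\beta)^{2t}\frac{\beta}{2-\beta}.
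\]
For any $t\ge1$, the choice $\beta=1/(2t)$ makes this at least $1/(32t)$.

\cas
\emph{Dependence on $M$.} Automata with random inputs may take an exponential time to synchronise~\cite{gu}. The following instance is convenient. Let $M\ge3$, and label the states $0,\dots,M-1$. The signal $+$ sends $x$ to $\min(x+1,M-1)$, and the signal $-$ sends $x$ to $x\bmod2$.

A run of $M-1$ signals $+$ resets this molecule. The whole past thus determines $X_t$, and $I(t)$ is the conditional entropy $H(X_t\mid\eps_1,\dots,\eps_t)$. The parity of the state changes exactly when a signal $+$ arrives in a state other than $M-1$. By stationarity, the even and the odd states below $M-1$ have the same mass. Since $\pi(M-1)\le\frac12$, each parity has mass at least $\frac14$, and the parity of $X_0$ has entropy greater than $\frac12$.

If $\eps_1=-$ and there is no run of $M-1$ signals $+$ up to time $t$, then $X_t$ and $\eps_1,\dots,\eps_t$ reveal that parity. For $1\le t\le2^{M-2}$, this event has probability at least $\frac14$. Hence $I(t)\ge\frac18$ for all these $t$, and
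\begin{equation}
\sum_{t\ge0}I(t)\ge2^{M-5}.
\label{lower}
\end{equation}

\subsection{Coloured signals}

Consider the stationary coloured signal of~\cite{ml}, where $\eps_t=\pm1$ repeats its previous value with probability $r\in(0,1)$. Define $I(t)$ by the first expression in~\eqref{info}. Then~\eqref{law} still holds, with $C$ depending only on $r$.

To see this for $r\ne\frac12$, generate the signal from independent instructions $\omega_t$. With probability $\min(r,1-r)$ each, the instruction sets the signal to $+$ or to $-$. Otherwise it repeats the signal (if $r>\frac12$) or reverses it (if $r<\frac12$). The pair $(X_t,\eps_t)$ is a molecule with $2M$ states driven by $\omega_t$. Let $I'(t)$ be its information curve. The state $X_t$ depends on the instructions only through the signals, so
\[
H(X_t\mid\eps_0,\dots,\eps_t)=H(X_t\mid\eps_0,\omega_1,\dots,\omega_t)\le H(X_t\mid\omega_1,\dots,\omega_t)
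\]
and $H(X_t\mid\eps_{\le t})=H(X_t\mid\omega_{\le t})$. Subtracting gives $I(t+1)\le I'(t)$. As $I(0)\le\ln M$ and $I(t)$ is again non-increasing, the claim follows from Theorem~\ref{thmain}.

\section{Compound synapses and signal-to-noise ratio}
\label{compound}

From now on the input is white noise. The mean response of a compound synapse to a potentiating signal applied at time~1, and its signal-to-noise ratio, are
\begin{equation}
D(t)=\E[w(\mathbf X_t)\,\eps_1],\qquad R(t)=\frac{D(t)}{\sigma},\qquad\sigma^2=\var w(\mathbf X_0).
\end{equation}
If $w$ is the mean polarisation of $n$ identical molecules, the $n\to\infty$ limit of $R(1)$ is the ratio studied in~\cite{ml}.

\subsection{Universal bound}

\begin{theorem}
\label{thcomp}
Every compound synapse made of $n$ independent molecules with at most $M$ states, with any efficacy, obeys under white noise
\begin{equation}
\sum_{t\ge1}R(t)^2\le1,\qquad\sum_{t\ge1}t\,R(t)^2\le C^Mn.
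\label{two}
\end{equation}
\end{theorem}

\begin{proof}
The first bound is Bessel's inequality for the orthonormal variables $\eps_s$. It is well known and holds for any synapse.

For the second, let $I_i(t)$ be the information curve of molecule $i$. Entropy is subadditive given $\eps_1,\dots,\eps_t$, and it is additive given $\eps_{\le t}$, by conditional independence. Since old and recent signals are independent,
\[
I(\mathbf X_t;\eps_{\le0})\le I(\mathbf X_t;\eps_{\le0}\mid\eps_1,\dots,\eps_t)\le\sum_iI_i(t).
\]
Let $L=\sum_{s>t}c_s\eps_{t+1-s}$ be a finite sum with $\sum_sc_s^2=1$. It involves only $\eps_{\le0}$, and $\E e^{uL}\le e^{u^2/2}$ for all real $u$. The variational formula for relative entropy gives
\[
u\,\E[L\mid\mathbf X_t]-\frac{u^2}2\le
\KL\bigl(\hbox{law of $\eps_{\le0}$ given }\mathbf X_t\,\big\|\,\hbox{law of }\eps_{\le0}\bigr).
\]
Optimising over $u$ and averaging, we get $\|\E[L\mid\mathbf X_t]\|_2^2\le2I(\mathbf X_t;\eps_{\le0})$. On the other hand,
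\[
\sum_{s>t}c_sD(s)=\E[w(\mathbf X_t)L]\le\sigma\,\|\E[L\mid\mathbf X_t]\|_2.
\]
Taking the supremum over the coefficients yields $\sum_{s>t}R(s)^2\le2\sum_iI_i(t)$. We sum over $t\ge0$ and apply Theorem~\ref{thmain}.
\end{proof}

\subsection{The cost of a power law}

A converse is provided by populations of switches with different rates, a familiar device~\cite{fda,rf}. We only need to choose their sizes.

\begin{lemma}
\label{switches}
Let $f$ be positive and non-increasing on $\{1,\dots,T\}$, with $\sum_tf(t)^2\le1$, and put $A=\sum_tf(t)$. There is a compound synapse made of at most $4A^2+1+\log_2T$ switches, with a linear efficacy, such that $R(t)\ge f(t)/22$ for all $t\le T$.
\end{lemma}

\begin{proof}
For $1\le j\le1+\log_2T$, put $\beta_j=2^{-j}$ and $c_j=2^jf(2^{j-1})$. Since $f$ is non-increasing, $\sum_jc_j\le4A$ and $\sum_jc_j^2\beta_j\le4$. Take $n_j=\lceil Ac_j\rceil$ switches of rate $\beta_j$, and let each contribute $c_j/n_j$ times its state to $w$. The number of switches is as stated, and
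\[
D(t)=\sum_jc_j\beta_j(1-\beta_j)^{t-1}\ge\tfrac14f(t),
\]
as we see by keeping the term with $2^{j-1}\le t<2^j$. Conditioning on the input gives
\[
\sigma^2\le\sum_j\frac{c_j^2}{n_j}+\sum_{t\ge1}D(t)^2
\le4+\sum_{j,k}c_jc_k\sqrt{\beta_j\beta_k}\;2^{-|j-k|/2}\le4+6\sum_jc_j^2\beta_j\le28.
\]
The result follows because $4\sqrt{28}<22$.
\end{proof}

By the Cauchy--Schwarz inequality, $A^2\le(1+\ln T)\sum_ttf(t)^2$. At fixed $M$, and up to a constant factor in amplitude, Theorem~\ref{thcomp} and Lemma~\ref{switches} thus determine the number of molecules needed for any non-increasing curve within a factor $O(\ln T)$. For slow power laws, $A^2$ and $\sum_ttf(t)^2$ have the same order, and no logarithm is lost.

\begin{corollary}
\label{power}
Fix $M\ge2$, an exponent $\frac12<\theta<1$, and an amplitude $0<b\le1/(22\sqrt{\zeta(2\theta)})$. The least number of independent molecules with at most $M$ states which achieves $R(t)\ge b\,t^{-\theta}$ for all $t\le T$ is of order
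\[
T^{2-2\theta}\qquad(T\to\infty).
\]
For the curve $b\,(t(1+\ln T))^{-1/2}$ of Benna and Fusi, with fixed $0<b\le1/22$, it is of order $T/\ln T$.
\end{corollary}

\subsection{Memory lifetime}

A set of $N$ synapses with independent inputs has signal-to-noise ratio $\sqrt N\,R(t)$. Its \emph{lifetime} is the largest $T$ such that this ratio is at least $1$ for all $t\le T$. Let $T_*(N,n,M)$ be the best lifetime over all compound synapses with at most $n$ independent molecules of at most $M$ states.

\begin{theorem}
\label{thlife}
(a) For all $N,n\ge1$ and $M\ge2$,
\[
\Bigl\lfloor\tfrac1{16}\min\bigl(N,\sqrt{Nn}\bigr)\Bigr\rfloor
\le T_*(N,n,M)\le\min\bigl(N,C^M\sqrt{Nn}\bigr).
\]
In particular, $T_*=N^{1/2+o(1)}$ whenever $n=N^{o(1)}$ and $M=o(\ln N)$.

(b) There are absolute constants $c,C>0$ such that $T_*(N,n,M)\ge cN$ whenever $N$ is large enough, $M\ge C\ln N$ and $n\ge C\ln^2N$.
\end{theorem}

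\begin{proof}
The upper bound in (a) follows by inserting $R(t)^2\ge1/N$ into~\eqref{two}. For the lower bound, let $T\ge1$, take $n$ switches of rate $\beta=1/(2T)$, and let $w$ be their mean. Then $\sigma^2\le\beta+1/n$, and $D(t)\ge\beta/2$ for $t\le T$. Hence
\[
NR(t)^2\ge\frac{N}{8T+16T^2/n},
\]
which is at least $1$ for the stated value of $T$. Part~(b) is proved in Appendix~B.
\end{proof}

\section{Discussion}
\label{discussion}

Mehta and Luck found that two different architectures share their forgetting exponent. Theorem~\ref{thmain} gives a limit which is shared by all finite architectures. Slow transitions can prolong a memory at will, but the information retained to age $t$ is then at most $C^M/t$. This remains true for an observer who knows every signal received in the meantime.

For synapses made of independent molecules of bounded size, the conclusion is simple. No internal design and no readout improves on plain switches, read out linearly, by more than a constant factor. This applies both to the lifetime and to the cost of a slow power law. The advantage of the model of Benna and Fusi over all non-interacting variables with the same number of levels is exponential in the number of variables.

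Theorem~\ref{thlife}(b) shows why bounds on the mean response of each molecule could not have led to this conclusion. In that construction each molecule has $O(\ln T)$ states, and hence a logarithmic area in the sense of~\cite{lg}. Yet $O(\ln^2T)$ of them together have an area of order $\sqrt T$ up to age $T$. The readout is an arithmetical one, and we do not propose it as a biological mechanism.

It is essential that the states be discrete. Take $0<q<1$ and $\cos\varphi=1-q$, and consider the damped rotor
\[
z_t=(1-q)e^{i\varphi\eps_t}z_{t-1}+q
\]
in the unit disc. Like the occupation probabilities of a molecule, it is bounded and evolves by affine maps of fixed dimension. As $q\to0$, its stationary moments obey $\E z\to\frac12$ and $\E|z|^2\to\frac12$. Its variance given the latest $t$ signals is $(1-q)^{2t}\var z$, and the sum of this quantity over $t$ diverges as $1/(8q)$. Lemma~\ref{variation} is the step which excludes such behaviour.

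Two quantitative questions remain open. Our constant $C$ is large, whereas~\eqref{lower} shows only that $C\ge2$, so the best base of the exponential is unknown. Also, for curves such as $1/t$, whose area is spread over many timescales, our two bounds on the number of molecules differ by a logarithmic factor.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Random products of contractions}

This Appendix proves Lemma~\ref{moment}. We compare the norm and the seminorm scale by scale, using the $K$-functional of interpolation theory~\cite{berg}. The best constant can grow appreciably only at certain scales, and a rank argument shows that there are $O(M)$ of them.

Denote the contracted norm by $|\cdot|$. We may assume that $\mathcal N$ is not identically zero, and rescale the norm so that $\mathcal N(z)\le|z|$. Set
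\[
\Phi(z)=\Bigl\|\sup_t\mathcal N(z_t)\Bigr\|_4.
\]
This is a seminorm, and $\Phi(z)\le|z|$. It vanishes if $\mathcal N(z)=0$, by~\eqref{super}. For $s\ge1$, let
\[
\mathcal B_s=\{z:\ \mathcal N(z)\le1,\ |z|\le s\},\qquad
F(s)=\max\Bigl(1,\ \max_{z\in\mathcal B_s}\Phi(z)\Bigr).
\]
The function $F$ is finite and non-decreasing, and $F(1)=1$. We must show that $F(s)\le C^M$ for all $s$.

\subsection*{Sublinear growth}

We first prove that
\begin{equation}
F(\Lambda s)\le\rho^{-1}\Lambda^{3/4}F(s)\qquad(s,\Lambda\ge1).
\label{growth}
\end{equation}
Let $z\in\mathcal B_{\Lambda s}$. By~\eqref{super}, $\mathcal N(z_t)$ is a non-negative supermartingale, and it grows by a factor at most $1/\rho$ per step. Its supremum $\mathcal N^*$ obeys $\Prob(\mathcal N^*\ge u)\le1/u$. Hence $\E\min(\mathcal N^*,\Lambda)^4\le\frac43\Lambda^3$.

Let $\tau$ be the first time at which $\mathcal N(z_t)\ge\Lambda$. If $\tau$ is finite, then $\mathcal N(z_\tau)\le\Lambda/\rho$. Moreover $z_\tau/\mathcal N(z_\tau)\in\mathcal B_s$, because $|z_\tau|\le|z|$. Optional stopping gives $\E[\mathcal N(z_\tau);\tau<\infty]\le1$. By the strong Markov property,
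\[
\Phi(z)^4\le\tfrac43\Lambda^3+\E\bigl[\mathcal N(z_\tau)^4;\tau<\infty\bigr]F(s)^4
\le\tfrac43\Lambda^3+\rho^{-3}\Lambda^3F(s)^4.
\]
Since $\rho\le\frac12$ and $F\ge1$, this is at most $\rho^{-4}\Lambda^3F(s)^4$, which proves~\eqref{growth}.

\subsection*{Counting the scales}

For $j\ge1$, define
\[
K_j(z)=\min_{z=z'+z''}\bigl(2^{-j}|z'|+\mathcal N(z'')\bigr),\qquad
\eta_j=\max_{z\in\mathcal B_{2^j}}K_j(z).
\]
Each $K_j$ is a seminorm, with $2^{-j}\mathcal N(z)\le K_j(z)\le\min(\mathcal N(z),2^{-j}|z|)$. Thus $0<\eta_j\le1$. We claim that
\begin{equation}
\#\{j:\ \eta_j>2^{-k}\}\le(2k+4)M\qquad(k\ge1).
\label{count}
\end{equation}

Choose $u_j\in\mathcal B_{2^j}$ with $K_j(u_j)=\eta_j$. By the Hahn--Banach theorem, there is a linear form $\ell_j$ such that $\ell_j(u_j)=\eta_j$ and $|\ell_j|\le K_j$. The matrix
\[
G_{ij}=2^{(i-j)/2}\,\ell_i(u_j)
\]
has rank at most $M$, and its diagonal entries are $\eta_j$. As $|\ell_i(u_j)|\le\min(1,2^{j-i})$, we have $|G_{ij}|\le2^{-|i-j|/2}$.

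Restrict $G$ to finitely many indices which obey $\eta_j>2^{-k}$ and lie in one residue class modulo $2k+4$. In each row, the absolute values of the off-diagonal entries sum to at most $2\sum_{r\ge1}2^{-r(k+2)}\le2^{-k}$. The restricted matrix is strictly diagonally dominant, hence invertible, and so its size is at most $M$. This proves~\eqref{count}. It follows that
\begin{equation}
\sum_{j\ge1}\eta_j^{1/4}\le M\sum_{k\ge1}(2k+4)\,2^{-(k-1)/4}\le CM.
\label{etasum}
\end{equation}

\subsection*{Growth across one scale}

Let $s=2^j$ and $\eta=\eta_j$. Suppose first that $\eta\le(\rho/4)^4$. Any $z\in\mathcal B_s$ can be written as $z'+z''$, with $|z'|\le\eta s$ and $\mathcal N(z'')\le\eta$. Then $\mathcal N(z')\le1+\eta$ and $|z''|\le2s$, so that
\[
\frac{z'}{1+\eta}\in\mathcal B_{s/2},\qquad\frac{z''}{\eta}\in\mathcal B_{2s/\eta}.
\]
The triangle inequality for $\Phi$ and~\eqref{growth} give
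\[
F(s)\le(1+\eta)F(s/2)+\eta F(2s/\eta)\le(1+\eta)F(s/2)+2\rho^{-1}\eta^{1/4}F(s).
\]
The last coefficient is at most $\frac12$. Hence $F(s)\le\exp(5\eta^{1/4}/\rho)\,F(s/2)$.

If instead $\eta>(\rho/4)^4$, we use~\eqref{growth} directly to get $F(s)\le(2/\rho)F(s/2)$. In both cases,
\[
F(2^j)\le\exp\bigl(C\eta_j^{1/4}\bigr)\,F(2^{j-1}).
\]
Multiplying these inequalities and using~\eqref{etasum} completes the proof.\qed

\section{Counting without interactions}

For every large $T$ we construct $O(\ln^2T)$ independent molecules with $O(\ln T)$ states, and an efficacy $w\in\{-1,0,1\}$, such that
\begin{equation}
D(t)\ge\frac{c}{\sqrt T}\qquad(1\le t\le T),
\label{flat}
\end{equation}
where $c>0$ is an absolute constant. As $\sigma\le1$, the choice $T=\lfloor c^2N\rfloor$ then proves Theorem~\ref{thlife}(b). A rare pattern in the input starts many molecules at the same instant. Each of them then counts modulo a small integer, and the readout combines the residues.

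\subsection*{The molecules}

Let $\eta>0$ be a small absolute constant, to be fixed below. Choose the integer $\ell$ so that $\eta/(2T)<2^{-\ell}\le\eta/T$. A \emph{cue} is an occurrence of the word $-+\cdots+$ of length $\ell$. Two cues cannot overlap. Cues are recognised by a detector with $\ell$ states, which records how much of the word has just been read.

Each molecule is either idle or active. An idle molecule runs the detector, and becomes active when it has read a complete cue. At each step, each molecule independently receives a \emph{mark} with probability $q=1/(100T)$. An active molecule which receives a mark becomes idle, with an empty detector. Idle molecules ignore marks. There are two kinds of molecule.

\cas
A \emph{counter} of modulus $k$ stores, while active, the sum modulo $k$ of the signals received since its activation. It has $\ell+k$ states.

\cas
A \emph{gauge} runs a second detector while active. It is \emph{fresh} until this detector reads a further cue, and stale afterwards. It has $2\ell+1$ states.

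\smallskip
We take $n_0=\lceil144\ln T\rceil$ gauges, and $n_0$ counters of each modulus $2\le k\le k_0$, where $k_0=\lceil\log_2(202T)\rceil$. For $k_0\ge7$, the least common multiple of $1,\dots,k_0$ is at least $2^{k_0}$~\cite{nair}. An integer in $[-100T,100T]$ is therefore determined by its residues.

Let $\mathcal G$ be the event that at least $3n_0/4$ gauges are fresh. On $\mathcal G$, the readout looks for an integer in $[-100T,100T]$ whose residue modulo each $k$ is held by a strict majority of the counters of that modulus. The efficacy $w$ is the sign of this integer, with $\sign0=0$. If $\mathcal G$ fails, or if there is no such integer, then $w=0$.

\subsection*{Decoding}

We observe the synapse at time $0$. Let $L$ be the number of signals which follow the latest cue, and $S$ their sum. Call a molecule \emph{current} if it was activated by that cue and has stayed active since. Current counters hold the residues of $S$, and a gauge is current if and only if it is fresh.

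If a molecule receives a mark at a time not covered by a cue, it is idle after that step and is activated by the next cue, whatever its earlier history. Such times occur almost surely in the past. Given the input, the molecules are therefore current independently, with a common probability $\phi$ which depends only on the positions of the cues. The probability $\psi$ of $\mathcal G$ given the input also depends only on these positions.

If $\phi<\frac23$, Hoeffding's inequality gives $\psi\le e^{-n_0/72}$. If $\phi\ge\frac23$, then $L<100T$, because $\phi\le(1-q)^L$. In that case the current counters form a strict majority for every modulus, except with probability at most $k_0e^{-n_0/18}$. Hence $w=\one_{\mathcal G}\sign S$, except with probability at most $1/T$.

\subsection*{Response}

Fix $t\le T$. Let $Y^+$ and $Y^-$ be the values of $\psi\sign S$ for the two versions of the input in which $\eps_{1-t}$ is set to $+$ and to $-$. Then
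\begin{equation}
D(t)\ge\tfrac12\,\E(Y^+-Y^-)-\frac2T.
\label{flip}
\end{equation}
Let $\mathcal Z$ be the event that a cue covers time $1-t$ in one of the two versions. Its probability is at most $2\ell\,2^{-\ell}=O(\ln T/T)$. Outside $\mathcal Z$, both versions have the same cues, and so $Y^+\ge Y^-$.

For $T\le l<2T$, let $\mathcal E_l$ be the event that the following three conditions hold.

\cas
A cue ends just before the latest $l$ signals. This has probability $2^{-\ell}>\eta/(2T)$.

\cas
No cue ends during the $1000T$ steps which precede the latest $l+\ell$ signals. This has probability at least $1-1000\eta$.

\cas
The latest $l$ signals contain no cue in either version, and their sum without $\eps_{1-t}$ lies in $\{-1,0,1\}$.

\smallskip
In the third condition, the constraint on the sum has probability at least $c_1/\sqrt T$. If we also prescribe a cue at a given place, at least $T/2$ signals remain free, so the constraint has conditional probability at most $c_2/\sqrt T$. Here $c_1$ and $c_2$ are positive absolute constants. By a union bound, the third condition has probability at least $(c_1-4\eta c_2)/\sqrt T$.

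We fix $\eta=\min(1/2000,\,c_1/(8c_2))$. The three conditions involve disjoint sets of signals, and therefore
\[
\Prob(\mathcal E_l)\ge\frac{\eta c_1}{8T^{3/2}}.
\]

On $\mathcal E_l$ we have $L=l$ in both versions, since cues cannot overlap. These events are thus disjoint from one another and from $\mathcal Z$. On each of them,
\[
\phi\ge\bigl(1-(1-q)^{1000T}\bigr)(1-q)^{2T}>0.9,
\]
so that $\psi\ge\frac12$. The values of $\sign S$ in the two versions differ by at least $1$, and hence $Y^+-Y^-\ge\frac12$. Summing over the $T$ values of $l$ in~\eqref{flip}, we obtain
\[
D(t)\ge\frac{\eta c_1}{32\sqrt T}-O\Bigl(\frac{\ln T}{T}\Bigr),
\]
uniformly in $t\le T$. This proves~\eqref{flat}.\qed

\end{document}
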